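\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mc}{\mathrm{mc}}

\title{\textbf{A Frisch--Waugh--Lovell Theorem\\ for Partially Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sharp bounds on individual coefficients in linear regression and instrumental variable models with many controls, when regressors are missing in an unrestricted way. Existing methods solve a nonconvex program or search over the entire coefficient vector. We show that if the missing block lies in an interval or an ellipsoid, then the identified set for the covariance matrix left after partialling out the controls is convex, although partialling out is nonlinear. Sharp least squares bounds can therefore be computed in polynomial time. For a scalar coefficient, we obtain a confidence set that is uniformly valid with $o(\sqrt n)$ controls. For a binary regressor or a rectangular support, computing the bounds is NP-hard, and we find the order of the best accuracy attainable in polynomial time. Finally, when only regressors are missing, no support restriction is needed. For connected missingness patterns, the identified set is then, up to closure, an explicit ellipsoid determined by two ordinary regressions.

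\medskip
\noindent\textbf{Keywords:} missing covariates, attrition, partial identification, subvector inference

\medskip
\noindent\textbf{JEL codes:} C14, C21, C23, C61
\end{abstract}

\newpage

\section{Introduction}

A typical applied regression has one or two coefficients of interest, a long list of controls, and some variables that are not recorded for every unit. If nothing is assumed about why values are missing, the coefficients can only be bounded \citep{Manski89}. \citet{FM25} describe the bounds for general moment models. They fix the whole parameter vector, observe that the moments attainable by filling in the missing values form a convex set, and test whether this set contains the origin. Their leading examples are a panel regression with attrition and a regression with a missing covariate.

Two obstacles separate this description from routine use. To report one coefficient, the researcher must repeat the test over all values of the others, and the cost of that search is exponential in the number of controls. The researcher must also supply a compact support for the missing variables. This paper addresses both.

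Our main result is that convexity survives the elimination of the controls when the missing block lies in an interval or an ellipsoid (Theorem~\ref{thm:convex}). The controls can then be partialled out, as with complete data, and the support function of the remaining moments is the value of a concave quadratic program. This gives sharp least squares bounds in polynomial time (Proposition~\ref{prop:compute}). For a scalar coefficient it also gives a uniformly valid confidence set, with a growing number of controls and with no sharp minimum condition or constraint qualification (Theorem~\ref{thm:inference}).

The shape of the support matters. The bounds are NP-hard to compute for a single regressor whose support is not an interval, and for an outcome and a regressor supported on a square. If incomplete units have share and leverage at most $q$, the smallest worst-case error attainable in polynomial time in these cases is of order $q^2$, unless P${}={}$NP (Theorem~\ref{thm:hard}).

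We then drop the support altogether. With any number of incomplete regressors, missing in any connected and possibly nonmonotone pattern, the sharp bounds on every least squares coefficient are finite and have a closed form (Theorem~\ref{thm:closed}). They depend only on the regression that drops the incomplete units and the regression that drops the incomplete regressors.

Sharp bounds on best linear predictors with incomplete regressors were studied by \citet{HMPS03}, who treated the resulting nonconvex program with a genetic algorithm. \citet{BMM11} showed that checking a given value of the full vector is a convex problem. More recently, \citet{FP26} give a support function characterization for regressions with interval-observed and missing covariates. \citet{Dunias26} proves finite-sample Hausdorff bounds under compact supports and proposes a design-based approximation to the set. When only the outcome is incomplete, the coefficients are linear in the missing values and the problem is well understood \citep{BM08,BMM12,Semenova23}. We know of no earlier polynomial-time method for sharp bounds with an incomplete regressor and an unrestricted number of controls. General subvector procedures such as \citet{BCS17} and \citet{KMS19} treat finitely many inequalities and a nuisance parameter of fixed dimension, over which they optimize.

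Several ideas come from elsewhere. Hidden convexity of quadratic problems with one ellipsoidal constraint is classical \citep{PT07}; here there is one constraint per unit. Hardness is known for other interval computations, such as maximizing a sample variance \citep{Ferson02}. That problem assigns one value to each unit, whereas an identified set allows a distribution of values. Our critical value is that of \citet{IM04}, and we justify it by an argument of \citet{Stoye09}. The ellipsoid in Theorem~\ref{thm:closed} is the extreme bounds ellipsoid of \citet{CL76} and \citet{Leamer78} for the regression with a dummy for each incomplete unit. The contribution there is the link to missing regressors and the proof of sharpness.

Section~\ref{sec:setup} presents the model and the convexity theorem. Section~\ref{sec:estimation} treats estimation and its computational limits, and Section~\ref{sec:inference} treats inference. Section~\ref{sec:extension} covers longer panels and regressors without support restrictions. Proofs are collected in the appendices.

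\section{Setup and the identified set}\label{sec:setup}

Let $Y$ be an outcome, $X$ a vector of regressors, $H$ a vector of instruments, and $W\in\R^d$ a vector of controls that is always observed. The model is
\begin{equation}\label{eq:model}
\E[H(Y-X'\beta-W'\gamma)]=0,\qquad \E[W(Y-X'\beta-W'\gamma)]=0 .
\end{equation}
Least squares is the case $H=X$. The parameter of interest is $\beta$. Write $V=(Y,X',H')'$, and let $O$ denote everything that is observed about a unit.

\begin{assumption}\label{a:support}
\begin{enumerate}[(i)]
\item $V=\mu+LZ$, where $L$ is a known nonrandom matrix and $Z\in\R^k$ is unobserved and satisfies $\|Z\|\le\rho$.
\item $W$, $\mu$ and $\rho\ge0$ are square integrable functions of $O$, and $\E[WW']$ is nonsingular.
\end{enumerate}
\end{assumption}

Part (i) places $V$ in an ellipsoid, possibly degenerate, whose center and size vary across units and whose shape does not. Complete units have $\rho=0$, and we put $S=1\{\rho=0\}$. A \emph{completion} is any joint distribution of $(O,Z)$ that has the observed marginal and satisfies $\|Z\|\le\rho$. Missingness may thus depend on the missing values in any way. The sharp identified set $B_I$ consists of those $\beta$ for which \eqref{eq:model} holds for some $\gamma$ under some completion.

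\begin{example}[one incomplete regressor]\label{ex:regressor}
One regressor is known only to lie in an observed interval. This may be a single point, a bracket, or the whole support. Then $k=1$, $\rho$ is half the length of the interval, and $\mu$ is $V$ evaluated at its midpoint. If the coefficient of interest belongs to another regressor, $X$ contains both.
\end{example}

\begin{example}[attrition]\label{ex:panel}
In a two-period panel with fixed effects, let $Y=Y_2-Y_1$ and $X=H=X_2-X_1$, and let $W$ contain baseline characteristics. For units that leave the sample, $(Y_2,X_2')'$ is known to lie in an ellipsoid. Its center and size may depend on the first-period data.
\end{example}

For a random vector $A$, let $\bar A=\E[AW'](\E[WW'])^{-1}W$ be its linear projection on the controls, and let $\tilde A=A-\bar A$. Eliminating $\gamma$ from \eqref{eq:model} leaves $\Omega_{HY}-\Omega_{HX}\beta=0$, where $\Omega=\E[\tilde V\tilde V']$. Let $\M$ be the set of values of $\Omega$ over all completions, and define the set of concentrated moment predictions
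\[
N(\beta)=\{\Omega_{HY}-\Omega_{HX}\beta:\ \Omega\in\M\}.
\]
Then $B_I=\{\beta:0\in N(\beta)\}$.

The moment set of \citet{FM25} is convex because it is a linear image of the set of completions. That argument does not apply to $\M$, since $\bar V$ changes with the completion. Their conclusion nevertheless carries over.

\begin{theorem}[convexity after partialling out]\label{thm:convex}
Under Assumption~\ref{a:support}, $\M$ is compact and convex. It consists of the matrices
\begin{equation}\label{eq:Omega}
\E[\tilde\mu\tilde\mu']+\E[\tilde\mu m']L'+L\E[m\tilde\mu']+L\Xi L',
\end{equation}
where the function $m=m(O)\in\R^k$ and the symmetric $k\times k$ matrix $\Xi$ satisfy
\begin{equation}\label{eq:constraints}
\|m\|\le\rho,\qquad \Xi\succeq\E[\tilde m\tilde m'],\qquad \tr\Xi+\E\|\bar m\|^2\le\E\rho^2 .
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:convex}.
\end{proof}

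Here $m$ is the conditional mean of the missing block. The proof rests on the intersecting chords theorem: spreading a point of a ball to the two ends of a chord creates the same variance, whatever the direction of the chord.

\begin{remark}
Some condition on the support is needed. Let $W=1$, $P(S=1)=1/2$ and $Y=1-2S$. Let $X\in\{-1,1\}$ have mean zero among complete units and unknown mean $t$ among the others. Then $(\Omega_{XY},\Omega_{XX})=(t/2,\,1-t^2/4)$ traces an arc of a parabola.
\end{remark}

Let $\psi_\beta(u)=\max_{\nu\in N(\beta)}u'\nu$ be the support function of $N(\beta)$. For given $u$ and $\beta$, write
\[
u'H=H_0+a'Z,\qquad Y-X'\beta=U_0+b'Z,\qquad \lambda=\tfrac12\big(a'b+\|a\|\|b\|\big).
\]
The variables $H_0$ and $U_0$ are linear in $\mu$, hence observed. The vectors $a,b\in\R^k$ are known functions of $(L,u,\beta)$. Let $\B$ denote the unit ball.

\begin{proposition}[reduction formula for a subvector]\label{prop:reduction}
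Under Assumption~\ref{a:support}, $B_I=\{\beta:\min_{u\in\B}\psi_\beta(u)=0\}$, and
\begin{equation}\label{eq:psi}
\psi_\beta(u)=\max_{\|m\|\le\rho}\ \E\Big[(\tilde H_0+a'\tilde m)(\tilde U_0+b'\tilde m)+\lambda(\rho^2-\|m\|^2)\Big].
\end{equation}
The objective in \eqref{eq:psi} is a concave quadratic function of $m$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:convex}.
\end{proof}

\section{Estimation}\label{sec:estimation}

Let $\hat\M$, $\hat B_I$ and $\hat\psi_\beta$ be the objects above under the empirical distribution of $O_1,\dots,O_n$. Evaluating $\hat\psi_\beta(u)$ means maximizing a concave quadratic over a product of at most $n$ balls. The controls enter only through least squares residuals.

\begin{proposition}[computation]\label{prop:compute}
Let $H=X$, and let Assumption~\ref{a:support} hold for the empirical distribution, with rational data and rational $L$. Suppose that $\Omega_{XX}\succeq\omega_0I$ and $\|\Omega\|_{\rm op}\le\omega_1$ on $\hat\M$, for given rationals $\omega_0,\omega_1>0$.
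\begin{enumerate}[(i)]
\item If $\beta$ is scalar, the endpoints of $\hat B_I$ can be computed to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.
\item If $\beta$ has fixed dimension, $\hat B_I$ can be computed to Hausdorff accuracy $\epsilon$ in time polynomial in the input size, $\omega_1/\omega_0$ and $1/\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix~\ref{app:compute}.
\end{proof}

The number of controls is unrestricted. A positive $\omega_0$ exists whenever $(X,W)$ is not collinear among complete units. With one incomplete regressor, part (ii) yields sharp bounds on every coefficient of the regression, by including each control in $X$ in turn.

We next consider other supports. Identified sets are defined as before, with the stated support in place of the ellipsoid, and $S$ still indicates a complete unit. Let $X=H$ be scalar. For $q\in\{1,\frac12,\frac13,\dots\}$, let $\mathcal D_q$ be the class of samples in which the observed values of $X$ and $Y$ lie in $[-1,1]$, every completion has $\Omega_{XX}\ge1/9$, and
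\[
\frac1n\sum_i(1-S_i)\le q,\qquad \sum_i(1-S_i)W_iW_i'\preceq q\sum_iW_iW_i' .
\]

\begin{theorem}[other supports]\label{thm:hard}
There is an absolute constant $\epsilon_0>0$ such that, for every $q$, approximating the endpoints of $\hat B_I$ within $\epsilon_0q^2$ on $\mathcal D_q$ is NP-hard in each of these cases:
\begin{enumerate}[(i)]
\item only $X$ is missing, and its support is a given compact set $\mathcal Z$ with $\mathcal Z\cap[-1,1]=\{-1,1\}$;
\item $X$ and $Y$ are missing together, with support $[0,1]^2$;
\item each unit misses at most one of $X$ and $Y$, and each has support $[0,1]$.
\end{enumerate}
Conversely, consider any supports contained in $[-r,r]^2$ over which quadratic functions can be maximized in polynomial time. Then error $C_rq^2$ is attainable on $\mathcal D_q$ in polynomial time, where $C_r$ depends only on $r$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:hard}.
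\end{proof}

Every compact subset of the line other than an interval has the form in (i) after a change of location and scale. For one incomplete regressor the classification is therefore complete: intervals are tractable and all other compact supports are hard. Cases (ii) and (iii) show that Assumption~\ref{a:support} cannot be weakened to convex supports, or to ellipsoids of varying shape. For a rectangle, inscribed and circumscribed ellipsoids still give inner and outer bounds.

\section{Inference}\label{sec:inference}

In this section $X$ and $H$ are scalar, so $\beta\in B_I$ exactly when $\psi_\beta(1)\ge0$ and $\psi_\beta(-1)\ge0$. The program \eqref{eq:psi} has curvature of order $\|a\|\|b\|$ in the directions that affect the fitted values. This number is known, and we add curvature when it is small. Given $\eta_n\in(0,1]$, put
\[
\lambda^*=\lambda+\eta_n1\{\|a\|\|b\|<\eta_n\}.
\]
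For $u=\pm1$, solve \eqref{eq:psi} with $\lambda^*$ in place of $\lambda$. Let $\varphi_u$ be the random variable in square brackets at the solution, and let $\sigma_u^2$ be its variance. Appendix~\ref{app:inference} shows that $\varphi_u$ does not depend on which solution is taken. Clearly $\E\varphi_u\ge\psi_\beta(u)$, with equality if $\|a\|\|b\|\ge\eta_n$.

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. A value $\beta$ is tested in three steps.
\begin{enumerate}
\item For $u=\pm1$, solve the sample version of \eqref{eq:psi} with $\lambda^*$. Let $\hat\psi_u$ and $\hat\sigma_u^2$ be the mean and the variance of the $n$ summands at the solution.
\item Find $\hat c$ such that $\Phi\big(\hat c+\sqrt n(\hat\psi_1+\hat\psi_{-1})/\max_u\hat\sigma_u\big)-\Phi(-\hat c)=1-\alpha$.
\item Include $\beta$ in the confidence set $CS_n$ if $\sqrt n\,\hat\psi_u\ge-\hat c\,\hat\sigma_u$ for both values of $u$.
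\end{enumerate}

To express uniformity, we let the distribution, the number $d\ge1$ of controls, and the tested value $\beta_n$ vary arbitrarily with $n$, subject to the next condition.

\begin{assumption}\label{a:inference}
The data are i.i.d.\ for each $n$, $L$ is fixed, and there are constants $C_0,\kappa>0$ such that:
\begin{enumerate}[(i)]
\item $\E[WW']=I_d$, and $|\beta_n|$, $\E\|\mu\|^8$, $\E\rho^8$ and $\sup_{\|c\|=1}\E(c'W)^8$ are at most $C_0$;
\item $\E[SWW']\succeq\kappa I_d$, and $\sigma_1,\sigma_{-1}\ge\kappa$;
\item $d/(\sqrt n\,\eta_n)\to0$.
\end{enumerate}
\end{assumption}

The first equality is a normalization, because the procedure is invariant to nonsingular linear transformations of $W$. Part (ii) rules out collinearity among complete units and degenerate moments. Part (iii) can be met with $\eta_n\to0$ whenever $d=o(\sqrt n)$. The data may be discrete or continuous, the instrument may be weak, and the share of incomplete units may vanish at any rate.

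\begin{theorem}[uniform validity]\label{thm:inference}
Under Assumptions~\ref{a:support} and~\ref{a:inference}, the following hold at $\beta=\beta_n$.
\begin{enumerate}[(i)]
\item $\hat\psi_u=n^{-1}\sum_i\varphi_u(O_i)+O_p\big(d/(n\eta_n)\big)$ and $\hat\sigma_u-\sigma_u=o_p(1)$.
\item If $\beta_n\in B_I$ for all $n$, then $\liminf_nP(\beta_n\in CS_n)\ge1-\alpha$.
\item Suppose that $\|a\|\|b\|\ge\eta_n$. If $\beta_n$ is on the boundary of $B_I$, then $P(\beta_n\in CS_n)\to1-\alpha$. If $\sqrt n\,\psi_{\beta_n}(u)/\sigma_u\to-t$ and $\sqrt n\,\psi_{\beta_n}(-u)\to\infty$, then $P(\beta_n\notin CS_n)\to\Phi(t-z_{1-\alpha})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:inference}.
\end{proof}

In Example~\ref{ex:panel} with a nondegenerate ellipse, $\|a\|\|b\|$ is bounded away from zero, so no tuning is needed. In Example~\ref{ex:regressor} with scalar $X=H$, we have $\|a\|\|b\|=|\beta|$, and $\eta_n$ matters only near $\beta=0$.

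\begin{remark}[efficiency]
Fix the distribution $P$ and suppose that $\|a\|\|b\|>0$. Consider the path $dP_t=(1+th)dP$, with $h$ bounded and centered. Inequality \eqref{eq:perturb} below shows that $\psi_\beta(u)$ changes by $t\E[h\varphi_u]+O(t^2)$ along it. Hence $\varphi_u-\E\varphi_u$ is the efficient influence function, and the power in (iii) equals the bound in Theorem 25.44 of \citet{vdV98}.
\end{remark}

\section{Extension to more general missingness patterns}\label{sec:extension}

\subsection{Longer panels}

Let each unit contribute $T$ periods, so that $V$ and $W$ are matrices with $T$ rows. Projections are now pooled: $\bar A=W(\E[W'W])^{-1}\E[W'A]$ and $\Omega=\E[\tilde V'\tilde V]$. Suppose that
\[
V=\mu+\Gamma ZL',\qquad Z\in\mathcal Z\subset\R^{T\times k},
\]
where $\mu$, $W$ and the $T\times T$ matrix $\Gamma$ are observed and square integrable. In a fixed effects regression, $\Gamma$ is the within transformation times the diagonal matrix that marks the missed waves. Units may leave the panel and later return.

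\begin{proposition}\label{prop:panel}
The set $\M$ is convex if either (i) $k=1$ and $\mathcal Z$ is compact and convex, or (ii) $\mathcal Z$ is the unit ball of the Frobenius norm.
\end{proposition}

\begin{proof}
Appendix~\ref{app:panel}.
\end{proof}

\subsection{Regressors without support restrictions}

We return to the cross section and drop Assumption~\ref{a:support}. Now $Y$ and $W$ are always observed, and $X\in\R^k$ collects the incomplete regressors. Let $J\subset\{1,\dots,k\}$ be the random set of missing coordinates, and let $S=1\{J=\emptyset\}$. A \emph{pattern} is a nonempty value of $J$ that has positive probability. A completion may give the missing coordinates any square integrable distribution. Write $R=(X',W')'$ and $\theta=(\beta',\gamma')'$.

\begin{assumption}\label{a:pattern}
\begin{enumerate}[(i)]
\item The observed variables are square integrable, and $G=\E[SRR']$ is nonsingular.
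\item Every coordinate belongs to a pattern, and the graph that joins two coordinates when they share a pattern is connected.
\end{enumerate}
\end{assumption}

Part (ii) holds under monotone missingness, and whenever some units miss all of $X$.

Consider first the single-index moment conditions $\E[R\,s(Y,R'\theta)]=0$, with $s$ measurable and $s(Y,R'\theta)$ square integrable. They include least squares, logit, probit, Poisson and quantile regression. Let $\Theta_I$ be the sharp identified set. Call $F$ an \emph{imputed index} for $\theta$ if it is a random variable, defined jointly with the data, such that $F=R'\theta$ when $S=1$, both $F$ and $s(Y,F)$ are square integrable, and
\begin{equation}\label{eq:index}
\E[W s(Y,F)]=0,\qquad \E[F s(Y,F)]=0 .
\end{equation}

\begin{proposition}[reduction to one missing variable]\label{prop:index}
Let Assumption~\ref{a:pattern} hold. Every $\theta\in\Theta_I$ has an imputed index. Conversely, $\theta\in\Theta_I$ if no coordinate of $\beta$ is zero and $\theta$ has an imputed index with $P(J=J_0,\ s(Y,F)\ne0)>0$ for every pattern $J_0$.
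\end{proposition}

\begin{proof}
Appendix~\ref{app:closed}.
\end{proof}

Thus the $k$ moment conditions for the incomplete regressors collapse to one, and the details of the patterns are irrelevant. The remaining condition has content because $t\mapsto t\,s(y,t)$ is bounded above in each of the models just listed.

For least squares, $s(y,t)=y-t$, and \eqref{eq:index} can be solved explicitly. Let $\theta^{\rm cc}=G^{-1}\E[SRY]$ be the complete-case coefficient. Let $\theta^{\rm sh}$ be the coefficient in the short regression of $Y$ on $W$ over all units, with zeros in the positions of $X$. Put
\[
\Delta=\E[\tilde Y^2]-\E[S(Y-R'\theta^{\rm cc})^2],\qquad
\Upsilon=G^{-1}-\begin{pmatrix}0&0\\0&(\E[WW'])^{-1}\end{pmatrix}.
\]

\begin{theorem}[closed form]\label{thm:closed}
Under Assumption~\ref{a:pattern}, $\Delta\ge0$, $\Upsilon\succeq0$, and the closure of the least squares identified set is the ellipsoid
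\[
\mathcal E=\tfrac12(\theta^{\rm cc}+\theta^{\rm sh})+\tfrac12\sqrt{\Delta}\;\Upsilon^{1/2}\,\B .
\]
In particular, the sharp bounds on $c'\theta$ are
\[
\tfrac12\Big(c'\theta^{\rm cc}+c'\theta^{\rm sh}\pm\sqrt{\Delta\cdot c'\Upsilon c}\Big).
\]
Without Assumption~\ref{a:pattern}(ii), $\Theta_I\subset\mathcal E$ still holds.
\end{theorem}

\begin{proof}
Appendix~\ref{app:closed}.
\end{proof}

The point $\theta^{\rm sh}$ lies in $\mathcal E$, so the bounds for the coefficient on an incomplete regressor always include zero. The bounds for a fully observed regressor, such as a treatment, can exclude zero. When $\Delta\cdot c'\Upsilon c>0$, the bounds are smooth functions of observed second moments, so the delta method applies under finite fourth moments.

\setcounter{example}{0}
\begin{example}[continued]
In the simulation design of \citet{FM25}, $X$ is uniform on $[0,1]$, the error is uniform on $[-1,1]$, and a tenth of the values of $X$ are missing completely at random. If the true slope is $\beta_0$, then $\Delta=(\beta_0^2+0.4)/12$ and $\Upsilon_{XX}=12/0.9$. A researcher who knows nothing about the support obtains the sharp bounds
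\[
\tfrac12\Big(\beta_0\pm\sqrt{(\beta_0^2+0.4)/0.9}\Big).
\]
For $\beta_0=1$, they are approximately $-0.124$ and $1.124$.
\end{example}

\section{Conclusion}

When the missing block lies in an interval or an ellipsoid, controls can be partialled out without losing convexity. This makes sharp bounds computable and gives uniformly valid inference on a scalar coefficient with many controls. For binary and rectangular supports, no polynomial-time method gives the sharp bounds unless P${}={}$NP. When only regressors are missing, the support can be dropped, and the least squares bounds have a closed form.

The convexity theorem requires $V$ to be affine in the missing block with a common slope. It therefore excludes powers and interactions of an incomplete regressor. Our inference result covers one concentrated moment condition, and we have not studied its finite-sample performance.

\newpage
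\appendix
\section*{Appendices}

Throughout, $\|A\|_2=(\E\|A\|^2)^{1/2}$.

\section{Proofs of Theorem~\ref{thm:convex} and Proposition~\ref{prop:reduction}}\label{app:convex}

\textbf{Step 1: necessity.}
Given a completion, let $m=\E[Z\mid O]$ and $\Xi=\E[\tilde Z\tilde Z']$. Then $\|m\|\le\rho$. Since $Z-m$ is orthogonal to every function of $O$, we have $\bar Z=\bar m$ and $\E[\tilde\mu\tilde Z']=\E[\tilde\mu m']$. Expanding $\E[\tilde V\tilde V']$ gives \eqref{eq:Omega}. Moreover,
\[
\Xi=\E[\tilde m\tilde m']+\E[\operatorname{Var}(Z\mid O)],\qquad \tr\Xi+\|\bar m\|_2^2=\|Z\|_2^2\le\E\rho^2 .
\]
This proves \eqref{eq:constraints}.

\medskip\noindent
\textbf{Step 2: sufficiency.}
Let $(m,\Xi)$ satisfy \eqref{eq:constraints}. Put $\Sigma=\Xi-\E[\tilde m\tilde m']$ and $\tau=\E[\rho^2-\|m\|^2]$. Because $\|m\|_2^2=\|\bar m\|_2^2+\|\tilde m\|_2^2$, the last two constraints are equivalent to
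\begin{equation}\label{eq:Sigma}
\Sigma\succeq0,\qquad\tr\Sigma\le\tau .
\end{equation}
It suffices to find a completion with conditional mean $m$ and $\E[\operatorname{Var}(Z\mid O)]=\Sigma$. If $\tau=0$, take $Z=m$. Otherwise write $\Sigma=\sum_j\varsigma_je_je_j'$, with orthonormal $e_j$ and $\varsigma_j\ge0$.

The equation $\|m+te_j\|^2=\rho^2$ has roots $t_-\le0\le t_+$ whose product is $\|m\|^2-\rho^2$. Given $O$, let $\xi_j$ have the mean-zero distribution on $\{t_-,t_+\}$. Its variance is $-t_-t_+=\rho^2-\|m\|^2$, for every $j$. Using an independent randomization, set $Z=m+\xi_je_j$ with probability $\varsigma_j/\tau$, and $Z=m$ with the remaining probability. Then $\|Z\|\le\rho$, $\E[Z\mid O]=m$, and
\[
\E[\operatorname{Var}(Z\mid O)]=\sum_j\frac{\varsigma_j}{\tau}\,\E[\rho^2-\|m\|^2]\,e_je_j'=\Sigma .
\]

\noindent
\textbf{Step 3: convexity and compactness.}
The maps $m\mapsto\tilde m$ and $m\mapsto\bar m$ are linear and continuous. The matrix inequality in \eqref{eq:constraints} says that $\|c'\tilde m\|_2^2\le c'\Xi c$ for every $c$, which is a family of convex constraints. Hence \eqref{eq:constraints} defines a closed, bounded, convex subset of a Hilbert space. Such a set is weakly compact. The map \eqref{eq:Omega} is affine and continuous, so its image is convex and compact. This proves Theorem~\ref{thm:convex}.

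\medskip\noindent
\textbf{Step 4: the support function.}
The set $N(\beta)$ is a linear image of $\M$, so it is compact and convex. By the minimax theorem,
\begin{equation}\label{eq:dist}
\min_{u\in\B}\psi_\beta(u)=-\min_{\nu\in N(\beta)}\|\nu\| ,
\end{equation}
which gives the characterization of $B_I$.

If $a,b\ne0$, the vectors $v_\pm=\frac12(a/\|a\|\pm b/\|b\|)$ are orthogonal, and
\begin{equation}\label{eq:split}
(a'z)(b'z)=\|a\|\|b\|\big((v_+'z)^2-(v_-'z)^2\big),\qquad\lambda=\|a\|\|b\|\|v_+\|^2 .
\end{equation}
Thus $\lambda=\max_{\|z\|\le1}(a'z)(b'z)$, which also holds when $a$ or $b$ is zero. By Steps 1 and 2, the values of $u'\nu$ over $\nu\in N(\beta)$ are
\[
\E[(\tilde H_0+a'\tilde m)(\tilde U_0+b'\tilde m)]+a'\Sigma b,
\]
subject to $\|m\|\le\rho$ and \eqref{eq:Sigma}. The maximum of $a'\Sigma b$ is $\lambda\tau$, which gives \eqref{eq:psi}. The quadratic part of the objective is $-D(m)$, where
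\begin{equation}\label{eq:D}
D(m)=\lambda\|m\|_2^2-\E[(a'\tilde m)(b'\tilde m)]\ge\lambda\|m\|_2^2-\lambda\|\tilde m\|_2^2\ge0 .
\end{equation}
Hence the objective is concave. \qed

\section{Proof of Proposition~\ref{prop:compute}}\label{app:compute}

By Proposition~\ref{prop:reduction}, the ellipsoid method \citep{GLS88} evaluates $\hat\psi_\beta(u)$ to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$. Write $\beta(\Omega)=\Omega_{XX}^{-1}\Omega_{XY}$. Then $\hat B_I=\{\beta(\Omega):\Omega\in\hat\M\}$ lies in the ball of radius $\omega_1/\omega_0$, and
\begin{equation}\label{eq:slope}
\Omega_{XY}-\Omega_{XX}\beta=\Omega_{XX}(\beta(\Omega)-\beta).
\end{equation}

(i) Let $\beta_U$ be the upper endpoint. By \eqref{eq:slope}, $\hat\psi_\beta(1)$ has the sign of $\beta_U-\beta$, and its absolute value is at least $\omega_0|\beta_U-\beta|$. An evaluation with error $\delta$ therefore either reveals the sign of $\beta_U-\beta$ or shows that $|\beta_U-\beta|\le2\delta/\omega_0$. Bisection with $\delta=\omega_0\epsilon/2$ finds $\beta_U$. The lower endpoint is found from $\hat\psi_\beta(-1)$ in the same way.

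(ii) Let $\hat Q(\beta)=\min_{u\in\B}\hat\psi_\beta(u)$. By \eqref{eq:dist} and \eqref{eq:slope},
\[
\omega_0\operatorname{dist}(\beta,\hat B_I)\le-\hat Q(\beta)\le\omega_1\operatorname{dist}(\beta,\hat B_I).
\]
Take a $\delta$-net of the ball of radius $\omega_1/\omega_0$, with $\delta=\epsilon\omega_0/(3\omega_1)$. At each of its points, compute $\hat Q$ to accuracy $\omega_1\delta$. This requires only a net of polynomial size in $u$, since $\hat\psi_\beta$ has Lipschitz constant at most $\omega_1(1+\|\beta\|)$. Keep the points whose computed value is at least $-2\omega_1\delta$. Every point of $\hat B_I$ is within $\delta$ of a kept point, and every kept point is within $3\omega_1\delta/\omega_0=\epsilon$ of $\hat B_I$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $\mc$ be the size of a maximum cut in a loopless $3$-regular graph with $M$ vertices. We use the following result of \citet{BK99}: for some $\delta>0$, it is NP-hard to approximate $\mc$ within $\delta M$.

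For $x,y\in\R^M$, put $[x,y]=\sum(x_i-x_j)(y_i-y_j)$, where the sum runs over the edges $\{i,j\}$. Since $[x,x]$ is convex, its maximum is $\mc$ on $[0,1]^M$ and $4\,\mc$ on $[-1,1]^M$.

\medskip\noindent
\textbf{Step 1: the design.}
There is one control for each edge. Orient the edges, and let $o_i\in\{-1,1\}^3$ record whether vertex $i$ is the head or the tail of each of its three edges. Give vertex $i$ four units. Their controls vanish outside these three edges, and there they equal the entrywise products of $o_i$ with
\[
(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).
\]
Call the first of the four the \emph{leading} unit. Let $K=1/q$, and take $2K$ copies of these $4M$ units. Add $KM$ complete \emph{anchor} units with $W=0$, $X=1$ and $Y=\tau$, where $\tau\in[0,1]$. Then $n=9KM$ and $\sum_iW_iW_i'=16K\,I$.

Consider a variable whose mean is $x_i$ at the leading unit of vertex $i$ in one copy, and which equals a common constant at all other non-anchor units. Its inner product with the control of edge $\{i,j\}$ is $\pm(x_i-x_j)$. For two such variables, the inner product of their projections on the controls is therefore $[x,y]/(16K)$.

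Only the leading units of the first two copies will be incomplete. In each copy, their controls form the oriented incidence matrix, whose squared operator norm is at most $6$. The anchors guarantee $\Omega_{XX}\ge1/9$. Hence the samples below belong to $\mathcal D_q$. We write $x_i$ and $y_i$ for the means of the missing values at vertex $i$.

\medskip\noindent
\textbf{Step 2: case (i).}
Let $\tau=1$ and let $Y=0$ off the anchors. Let $X$ be missing at the leading units of the first copy and equal to $1$ elsewhere. Then $n\Omega_{XY}=KM$, and
\[
n\Omega_{XX}\ge(9K-1)M+\sum_i\max(1,x_i^2)-\frac{[x,x]}{16K},
\]
with equality when all missing values are $\pm1$.

Minimize the right side over a centered cube that contains $\mathcal Z^M$. Suppose that $t=\max_i|x_i|$ exceeds $1$. Moving a coordinate that attains $t$ toward zero lowers the sum at rate $2t$ and changes the last term at rate at most $12t/(16K)$. So the minimum is attained in $[-1,1]^M$, and it equals $9KM-\mc/(4K)$. The upper endpoint of $\hat B_I$ is thus
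\[
\Big(9-\frac{\mc}{4K^2M}\Big)^{-1}.
\]
Knowing it within $\epsilon_0/K^2$ determines $\mc$ within $324\,\epsilon_0M$.

\medskip\noindent
\textbf{Step 3: cases (ii) and (iii).}
Set all observed values of $X$ and $Y$ off the anchors to zero.

In case (ii), let both variables be missing at the leading units of the first copy. Put $t=x+y\in[0,2]^M$. On the unit square, $XY\ge(X+Y-1)_+$. Also $[x,y]\le[t,t]/4$. By Jensen's inequality,
\[
n\Omega_{XY}\ge KM\tau+\sum_i(t_i-1)_+-\frac{[t,t]}{64K}.
\]
The partial derivatives of the last term are at most $12/64$ in absolute value. So the right side is minimized in $[0,1]^M$, with value $KM\tau-\mc/(64K)$. A completion attains this value: use $(0,0)$ on one side of a maximum cut, and $(1,0)$ or $(0,1)$ with equal probability on the other.

In case (iii), let $X$ be missing at the leading units of the first copy and $Y$ at those of the second. Then $n\Omega_{XY}=KM\tau-[x,y]/(16K)$. Since $[x,y]\le([x,x]+[y,y])/2$, its minimum is $KM\tau-\mc/(16K)$.

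In both cases $KM\le n\Omega_{XX}\le2KM$. The lower endpoint of $\hat B_I$ therefore lies between $w/2$ and $w$, where $w=\tau-\mc/(\ell K^2M)$, and $\ell$ is $64$ in case (ii) and $16$ in case (iii). Run the approximation algorithm for $\tau=j/(\ell K^2M)$, $j=0,\dots,3M/2$. For $j=\mc$, the output is at most $\epsilon_0/K^2$ in absolute value. Any $j$ with such an output has $|w|\le4\epsilon_0/K^2$, so $|j-\mc|\le256\,\epsilon_0M$.

The choice $\epsilon_0=\delta/324$ proves all three hardness claims.

\medskip\noindent
\textbf{Step 4: the converse.}
All expectations are now empirical. Fix one imputation $(X^0,Y^0)$, and let $U=Y-X\beta$ and $U^0=Y^0-X^0\beta$. Under any completion,
\[
\E[\tilde X\tilde U]=\E[(X-\bar X^0)(U-\bar U^0)]-\E[(\bar X-\bar X^0)(\bar U-\bar U^0)].
\]
If $A$ vanishes on complete units, then
\begin{equation}\label{eq:leverage}
\|\bar A\|_2^2=\E[A(1-S)\bar A]\le\sqrt q\,\|A\|_2\|\bar A\|_2,\qquad\text{so that}\qquad\|\bar A\|_2^2\le q\|A\|_2^2 .
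\end{equation}
We also have $\|X-X^0\|_2\le2r\sqrt q$ and $\|U-U^0\|_2\le2r(1+|\beta|)\sqrt q$. The last expectation in the decomposition is therefore at most $4r^2(1+|\beta|)q^2$ in absolute value. The first expectation on its right side can be maximized and minimized unit by unit. This gives $\hat\psi_\beta(\pm1)$ with that error. The set $\hat B_I$ is bounded in terms of $r$, and \eqref{eq:slope} holds for any support. The bisection of Appendix~\ref{app:compute}, with $\omega_0=1/9$, completes the proof. \qed

\section{Proof of Theorem~\ref{thm:inference}}\label{app:inference}

Fix $u$ and write $\eta=\eta_n$. The letters $c$ and $C$ denote positive constants that depend only on $C_0$, $\kappa$ and $L$. For $g=(g_1,g_2)\in\R^{2d}$, define
\begin{align*}
f(z,g)&=(H_0+a'z-W'g_1)(U_0+b'z-W'g_2)+\lambda^*(\rho^2-\|z\|^2),\\
\varphi(g)&=\max_{\|z\|\le\rho}f(z,g).
\end{align*}
The function $f$ is concave in $z$. For a distribution $Q$ of $O$, let $\Psi_Q(m)$ be the objective in \eqref{eq:psi} under $Q$, with $\lambda^*$ in place of $\lambda$. In Steps 1 and 2, expectations, norms and projections refer to $Q$. By orthogonality, for every $g$,
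\begin{equation}\label{eq:identity}
\Psi_Q(m)=\E f(m,g)-\E\big[(\bar H_0+a'\bar m-W'g_1)(\bar U_0+b'\bar m-W'g_2)\big].
\end{equation}

\noindent
\textbf{Step 1: a solution is optimal unit by unit.}
The functional $\Psi_Q$ is concave and continuous on a weakly compact set, so it has a maximizer $m$. Let $g$ collect the projection coefficients of $H_0+a'm$ and $U_0+b'm$ on $W$.

For any feasible $m_1$, the last term in \eqref{eq:identity} is $O(t^2)$ along $m+t(m_1-m)$. Concavity of $f$ then gives $t\,\E[f(m_1,g)-f(m,g)]\le O(t^2)$, so $\E f(m_1,g)\le\E f(m,g)$. Take $m_1=\rho z$ where this improves on $m$, and $m_1=m$ elsewhere, for $z$ in a countable dense subset of $\B$. We obtain $f(m,g)=\varphi(g)$ almost surely. In other words, the bracket in \eqref{eq:psi} at the solution equals $\varphi(g)$.

Let $(m^*,g^*)$ be such a pair for the true distribution $P$, so that $\varphi_u=\varphi(g^*)$.

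\medskip\noindent
\textbf{Step 2: a perturbation inequality.}
Let $Q$ be a distribution under which $f(m^*,g^*)=\varphi_u$ almost surely and $\E[SWW']\succeq\frac\kappa2\E[WW']\succ0$. Let $r_1$ and $r_2$ be the projections, under $Q$, of $H_0+a'm^*-W'g_1^*$ and $U_0+b'm^*-W'g_2^*$. Put $\varepsilon=\|r_1\|_2+\|r_2\|_2$. We claim that every solution $(m,g)$ under $Q$ satisfies
\begin{equation}\label{eq:perturb}
|\Psi_Q(m)-\E\varphi_u|\le C\varepsilon^2/\eta,\qquad\sum_{j=1}^2\|W'(g_j-g_j^*)\|_2\le C\varepsilon/\eta .
\end{equation}

Put $h=m-m^*$ and $x=\|a'\bar h\|_2+\|b'\bar h\|_2$. Since $m^*$ maximizes the quadratic $f(\cdot,g^*)$ over a convex set,
\[
f(m,g^*)\le\varphi_u+(a'h)(b'h)-\lambda^*\|h\|^2 .
\]
At $g^*$, the two factors in the last term of \eqref{eq:identity} are $r_1+a'\bar h$ and $r_2+b'\bar h$. Therefore
\begin{equation}\label{eq:upper}
\Psi_Q(m)\le\E\varphi_u-D^*(h)+\varepsilon x+\varepsilon^2,
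\end{equation}
where $D^*$ is the form in \eqref{eq:D} with $\lambda^*$ in place of $\lambda$.

We next show that $D^*(h)\ge c\eta x^2$. If $\|a\|\|b\|<\eta$, then $D^*(h)\ge\eta\|h\|_2^2$, which suffices because $a$ and $b$ are bounded. Otherwise \eqref{eq:split} gives
\[
D^*(h)\ge\|a\|\|b\|\big(\|v_+'\bar h\|_2^2+\|v_-'\tilde h\|_2^2\big).
\]
The function $h$ vanishes on complete units. The argument in \eqref{eq:leverage}, with $q=1-\kappa/2$, gives $\|v_-'\tilde h\|_2^2\ge\frac\kappa2\|v_-'h\|_2^2\ge\frac\kappa2\|v_-'\bar h\|_2^2$. Since $a=\|a\|(v_++v_-)$ and $b=\|b\|(v_+-v_-)$, we again get $D^*(h)\ge c\eta x^2$.

On the other hand, \eqref{eq:identity} gives $\Psi_Q(m)\ge\Psi_Q(m^*)\ge\E\varphi_u-\varepsilon^2$. Together with \eqref{eq:upper}, this yields $c\eta x^2\le\varepsilon x+2\varepsilon^2$, so $x\le C\varepsilon/\eta$. The first part of \eqref{eq:perturb} now follows from the two bounds on $\Psi_Q(m)$. The second follows because its left side is at most $\varepsilon+x$.

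For $Q=P$ we have $\varepsilon=0$. Hence $g^*$ and $\varphi_u$ are unique.

\medskip\noindent
\textbf{Step 3: part (i).}
Let $\E$ refer to $P$ again, and let $\E_n$ denote the sample mean. Assumption~\ref{a:inference} gives $\E\|W\|^4\le Cd^2$. So $\E_n[WW']$ and $\E_n[SWW']$ differ from their means by $O_p(d/\sqrt n)=o_p(1)$ in Frobenius norm. Step 2 therefore applies to the empirical distribution with probability tending to one.

Let $A=\|\mu\|+\rho+|W'g_1^*|+|W'g_2^*|$. Since $\|g^*\|\le C$, we have $\E A^8\le C$. Also $|\varphi_u|\le CA^2$. The vector $W(H_0+a'm^*-W'g_1^*)$ has mean zero, and its second moment is at most $C\E[\|W\|^2A^2]\le Cd$. The same holds for the other residual. Hence $\varepsilon^2=O_p(d/n)$, and \eqref{eq:perturb} gives the expansion of $\hat\psi_u$.

By Step 1, the sample summands are the values of $\varphi(\hat g)$, where $\hat g$ belongs to the sample solution. By \eqref{eq:perturb}, $\|\hat g-g^*\|=O_p(\sqrt{d/n}/\eta)$. Put $\zeta=\|W\|\|\hat g-g^*\|$. Then
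\[
|\varphi(\hat g)-\varphi_u|\le C\zeta(A+\zeta),\qquad\E_n\zeta^4=O_p\Big(\frac{d^4}{n^2\eta^4}\Big)=o_p(1).
\]
The Cauchy--Schwarz inequality gives $\E_n(\varphi(\hat g)-\varphi_u)^2=o_p(1)$. Since $\E\varphi_u^4\le C$, it follows that $\hat\sigma_u-\sigma_u=o_p(1)$.

\medskip\noindent
\textbf{Step 4: parts (ii) and (iii).}
Let $\beta_n\in B_I$. It suffices to consider subsequences along which $\sqrt n\,\E\varphi_u\to t_u\in[0,\infty]$ and the covariance matrix of $(\varphi_1,\varphi_{-1})$ converges. By part (i) and the Lyapunov theorem, the two variables $\sqrt n(\hat\psi_u-\E\varphi_u)$ converge jointly to a centered normal vector $(\xi_1,\xi_{-1})$ with positive variances.

Suppose first that $t_{-u}=\infty$ for some $u$. Then $\hat c\to z_{1-\alpha}$ in probability, and only the inequality for $u$ matters. The coverage probability tends to $\Phi(z_{1-\alpha}+t_u/\operatorname{sd}(\xi_u))$. This is at least $1-\alpha$, with equality if $t_u=0$.

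Suppose next that both limits are finite. We always have $\hat\psi_1+\hat\psi_{-1}\ge0$, because $\hat\psi_u$ is at least the support function of a nonempty set. Hence the centered normal variable $\xi_1+\xi_{-1}$ is bounded below, and so it is zero. The two standard deviations then have a common limit $\sigma$. Moreover, $\hat c$ converges in probability to the solution $c_0$ of
\[
\Phi\big(c_0+(t_1+t_{-1})/\sigma\big)-\Phi(-c_0)=1-\alpha .
\]
The coverage probability tends to the standard normal probability of the interval $[-c_0-t_1/\sigma,\ c_0+t_{-1}/\sigma]$. For fixed $t_1+t_{-1}$, this is smallest when one of the two is zero, and it then equals $1-\alpha$. This proves (ii).

Under the condition in (iii), $\E\varphi_u=\psi_{\beta_n}(u)$. At a boundary point of $B_I$, one of these two numbers is zero, by continuity in $\beta$. The coverage probability thus tends to $1-\alpha$ in both cases above. The power formula follows from the calculation in the first case, with $t_u/\operatorname{sd}(\xi_u)=-t$. \qed

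\section{Proof of Proposition~\ref{prop:panel}}\label{app:panel}

Let $m=\E[Z\mid O]$ and $\Xi=\E[(\widetilde{\Gamma Z})'\,\widetilde{\Gamma Z}]$. As in \eqref{eq:Omega}, $\Omega$ is an affine function of $(m,\Xi)$. It suffices to show that the attainable pairs $(m,\Xi)$ form a convex set. Matrix norms are Frobenius norms unless marked otherwise.

(i) Here $\Xi$ is the scalar $\|\widetilde{\Gamma Z}\|_2^2=\|\Gamma Z\|_2^2-\|\overline{\Gamma m}\|_2^2$. Realize two completions $Z^0$ and $Z^1$ as conditionally independent given $O$. Fix $t\in[0,1]$, and put $m^t=(1-t)m^0+tm^1$ and $\Xi^t=(1-t)\Xi^0+t\Xi^1$.

The average $(1-t)Z^0+tZ^1$ is a completion with conditional mean $m^t$. By the first expression for $\Xi$, it has $\Xi\le\Xi^t$. The mixture of the two distributions also has conditional mean $m^t$. By the second expression, it has $\Xi\ge\Xi^t$. Among completions with a given conditional mean, $\Xi$ is affine in the distribution. A mixture of these two completions therefore attains $(m^t,\Xi^t)$.

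(ii) Write $\Xi=\E[(\widetilde{\Gamma m})'\,\widetilde{\Gamma m}]+\Sigma$, where $\Sigma=\E[(Z-m)'\Gamma'\Gamma(Z-m)]$. Every completion satisfies
\[
\|m\|\le1,\qquad\Sigma\succeq0,\qquad\tr\Sigma\le\tau:=\E\big[\|\Gamma\|_{\rm op}^2(1-\|m\|^2)\big].
\]
Conversely, let $w=w(O)$ be a measurable unit vector with $\|\Gamma w\|=\|\Gamma\|_{\rm op}$. Repeat Step 2 of Appendix~\ref{app:convex} with chords in the directions $we_j'$. Each of them contributes $\tau e_je_j'$ to $\Sigma$, so every such pair $(m,\Sigma)$ is attained.

In terms of $(m,\Xi)$, the last two constraints are
\[
\Xi\succeq\E[(\widetilde{\Gamma m})'\,\widetilde{\Gamma m}],\qquad
\tr\Xi+\Big(\E\big[\|\Gamma\|_{\rm op}^2\|m\|^2\big]-\|\widetilde{\Gamma m}\|_2^2\Big)\le\E\|\Gamma\|_{\rm op}^2 .
\]
The quadratic form in parentheses is nonnegative, so both constraints are convex. \qed

\section{Proofs of Proposition~\ref{prop:index} and Theorem~\ref{thm:closed}}\label{app:closed}

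\textbf{Step 1: Proposition~\ref{prop:index}.}
If $\theta\in\Theta_I$, take $F=R'\theta$ under the corresponding completion.

Conversely, let $F$ be as stated and write $s=s(Y,F)$. On each pattern, set all missing coordinates but one to zero, and choose the last so that $R'\theta=F$. This completion is square integrable. By \eqref{eq:index}, $\E[Ws]=0$, and $\nu=\E[Xs]$ satisfies
\[
\beta'\nu=\E[Fs]-\gamma'\E[Ws]=0 .
\]

For a pattern $J_0$, let $A_{J_0}$ be the space of vectors that are supported on $J_0$ and orthogonal to $\beta$. If $v$ is orthogonal to every $A_{J_0}$, then $v_j/\beta_j$ is constant on each pattern. By connectedness, $v$ is a multiple of $\beta$. Hence the spaces $A_{J_0}$ span $\beta^\perp$, and we can write $\nu=\sum_{J_0}\nu_{J_0}$ with $\nu_{J_0}\in A_{J_0}$.

On the event $J=J_0$, subtract from $X$ the bounded vector
\[
\nu_{J_0}\,\frac{\operatorname{sign}(s)}{\E[|s|\,1\{J=J_0\}]}.
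\]
This changes only missing coordinates, leaves $R'\theta$ unchanged, and makes $\E[Xs]=0$. Thus $\theta\in\Theta_I$.

\medskip\noindent
\textbf{Step 2: the imputed indices for least squares.}
Work on any probability space that carries the data. Let $\mathcal L$ be the space of square integrable $F$ such that $SF=SR'\theta$ for some $\theta$. This $\theta$ equals $\vartheta(F):=G^{-1}\E[SRF]$. The space $\mathcal L$ contains the controls.

The projections of $Y$ on the controls and on $\mathcal L$ are
\[
F_0=\bar Y,\qquad F_1=SR'\theta^{\rm cc}+(1-S)Y .
\]
They satisfy $\vartheta(F_0)=\theta^{\rm sh}$ and $\vartheta(F_1)=\theta^{\rm cc}$. By the Pythagorean theorem, $\|F_1-F_0\|_2^2=\Delta$, so $\Delta\ge0$.

Write $F\in\mathcal L$ as $F=\frac12(F_0+F_1)+D$. The first condition in \eqref{eq:index} says that $\E[WD]=0$. Given this condition,
\[
\E[F(Y-F)]=\E[(F-F_0)(F_1-F)]=\Delta/4-\|D\|_2^2 .
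\]
Hence the imputed indices correspond exactly to those $D\in\mathcal L$ with $\E[WD]=0$ and $\|D\|_2^2=\Delta/4$.

For a vector $c$, let $f_c=SR'G^{-1}c\in\mathcal L$, so that $c'\vartheta(D)=\E[f_cD]$. The vector $\E[Wf_c]$ is the block of $c$ that corresponds to $W$. Consequently,
\begin{equation}\label{eq:Upsilon}
\E[\tilde f_{c_1}\tilde f_{c_2}]=c_1'\Upsilon c_2\qquad\text{for all }c_1,c_2 .
\end{equation}
In particular, $\Upsilon\succeq0$.

\medskip\noindent
\textbf{Step 3: containment.}
Let $\theta^\circ=\frac12(\theta^{\rm cc}+\theta^{\rm sh})$. If $\theta\in\Theta_I$, then $\theta$ has an imputed index, and for every $c$,
\[
c'(\theta-\theta^\circ)=\E[\tilde f_cD]\le\tfrac12\sqrt{\Delta\cdot c'\Upsilon c}\,.
\]
The right side is the support function of $\mathcal E-\theta^\circ$, so $\theta\in\mathcal E$. Connectedness has not been used.

\medskip\noindent
\textbf{Step 4: sharpness.}
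If $\Delta=0$, then $\mathcal E$ is a single point, and it equals the nonempty set $\Theta_I$. Let $\Delta>0$. The points $\theta=\theta^\circ+\Upsilon c$ with $c'\Upsilon c<\Delta/4$ form the relative interior of $\mathcal E$. The $X$ block of $\Upsilon$ is positive definite, so no coordinate of $\beta$ is constant on $\mathcal E$. Hence those points whose $\beta$ has no zero coordinate are dense in $\mathcal E$.

Take such a point. Let $\xi$ be a random sign independent of the data, and put
\[
D=\tilde f_c+t(1-S)\xi,\qquad t^2=\frac{\Delta/4-c'\Upsilon c}{P(S=0)}>0 .
\]
Then $D\in\mathcal L$, $\E[WD]=0$ and $\|D\|_2^2=\Delta/4$. By \eqref{eq:Upsilon}, $\vartheta(D)=\Upsilon c$. So $F=\frac12(F_0+F_1)+D$ is an imputed index for $\theta$. For every incomplete unit, $Y-F$ is nonzero for at least one of the two values of $\xi$. Proposition~\ref{prop:index} gives $\theta\in\Theta_I$. Therefore $\Theta_I$ is dense in $\mathcal E$. \qed

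\end{document}
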